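# Proper Solutions in Linear Programming under Changes of Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proper solutions of a solvable dual pair of linear programming problems depend on the units in which the problems are written. We characterize the optimal pairs that are proper in some units or in all units, and the problems that have a proper solution in some units or in all units. For rational data, three of these four properties can be tested in polynomial time, whereas existence in some units is NP-complete, even for network flow problems. The set of units in which a proper solution exists can have the homotopy type of any finite simplicial complex.

**Key Words.** Linear programming, matrix games, proper equilibria, scaling, computational complexity.

## 1. Introduction

When a linear programming problem has several optimal solutions, some rule is needed to choose among them. Fiestras-Janeiro, García-Jurado, and Puerto (Ref. 1) drew such a rule from game theory. They called an optimal primal-dual pair a proper solution if it comes from a proper equilibrium (Ref. 2) of Dantzig's symmetric game (Ref. 3). They proved that proper solutions saturate as few constraints as possible and gave sufficient conditions for their existence. They also observed that $\max\{0x \mid -2x\le 1,\ x\ge0\}$ has no proper solution, whereas $\max\{0x\mid -2x\le 3,\ x\ge0\}$ has one.

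These two examples are the same problem in different units: multiply the constraint of the first by 3 and take $3x$ as the variable. We therefore ask how much of properness belongs to the problem and how much to the units. Which optimal pairs can be made proper by a change of units, and when can a proper solution be made to exist?

These questions appear to be new. In fixed units, the proper equilibria form the nucleolus of the game (Refs. 4–5), and one can be computed in polynomial time (Ref. 6). The fact that some equilibria of Dantzig's game yield no solution is treated in Refs. 7–9 by modifying or iterating the game. Weighted nucleoli are studied in Refs. 5 and 10, and Monderer, Samet, and Shapley (Ref. 11) answered a question similar to our first one for weighted Shapley values. For certain condition measures, nearly optimal units can be found efficiently or the good units form a convex set (Refs. 12–13). The closest hardness results that we know concern a different diagonal scaling problem (Ref. 14) and optimization over the vertices of an unbounded polyhedron (Ref. 15).

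We consider throughout problems that have optimal solutions. Section 2 describes the effect of a change of units on the game. Section 3 answers both questions in terms of the *reversed* problems, obtained by changing the sign of all the data. It also shows that, once two redundant constraints are added, every optimal pair saturating the fewest constraints is proper in some units. In Section 4, we prove that the set of units admitting a proper solution is homotopy equivalent to the set of solutions that can be made proper, that the homotopy type of every finite simplicial complex occurs, and that deciding whether these sets are nonempty is NP-complete. The appendices contain a procedure for finding units and an example.

## 2. Matrix Games and Changes of Units

Let $A$ be an $m\times n$ matrix, and consider the dual pair

$$\text{(P)}\quad \max\ x^tc,\quad\text{s.t.}\quad x^tA\le b^t,\ x\ge0,$$

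$$\text{(D)}\quad \min\ y^tb,\quad\text{s.t.}\quad Ay\ge c,\ y\ge0.$$

The pair is always assumed to be *finite*, that is, both problems have optimal solutions. The word "constraint" does not refer to sign conditions. We put $N=m+n+1$, write $e$ for a vector of ones, and write $\operatorname{supp}z$ for the set of indices of the nonzero coordinates of $z$. The associated symmetric game has the matrix

$$B=\begin{bmatrix}0&-A&c\\A^t&0&-b\\-c^t&b^t&0\end{bmatrix}.$$

For $z=(x,y,\tau)\in\mathbb R^N$, let

$$h(z)=B^tz=(Ay-\tau c,\ \tau b-A^tx,\ x^tc-y^tb),$$

and define

$$C=\{z\ge0\mid h(z)\ge0\},\qquad Z=\{z\in C\mid z_N=1\},\qquad C_0=\{z\in C\mid z_N=0\}.$$

The cone $C$ is generated by the optimal strategies of the game. The set $Z$ consists of the vectors $(X,Y,1)$ with $X$ and $Y$ optimal for P and D; we call them *optimal pairs*. Its recession cone is $C_0$.

The *reversed problems* have data $(-A,-b,-c)$ and game matrix $-B$. They can be written as

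$$(\mathrm P^-)\quad \min\ x^tc,\quad\text{s.t.}\quad x^tA\ge b^t,\ x\ge0,$$

$$(\mathrm D^-)\quad \max\ y^tb,\quad\text{s.t.}\quad Ay\le c,\ y\ge0.$$

We put

$$C^-=\{u\ge0\mid h(u)\le0\},\qquad Z^-=\{u\in C^-\mid u_N=1\}.$$

Thus, $Z^-$ is the possibly empty set of optimal pairs of the reversed problems.

By Tucker's theorem on skew-symmetric matrices (Ref. 16), there is $z^*\in C$ with $z^*+h(z^*)>0$. Let $I=\operatorname{supp}z^*$, and let $J$ be its complement. For $z\in C$, skew symmetry gives $z^th(z^*)+(z^*)^th(z)=0$, and both terms are nonnegative. Hence,

$$z_j=0\ \ (j\in J),\qquad h_i(z)=0\ \ (i\in I),\qquad\text{for all }z\in C.\tag{1}$$

Since $Z\neq\emptyset$, we have $N\in I$. The set $J$ indexes the constraints that are slack at some optimal pair. We call $z\in C$ *fully slack* if $h_j(z)>0$ for all $j\in J$. The fully slack optimal pairs are exactly those saturating the fewest constraints, and $z^*/z_N^*$ is one of them.

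A *system of units* is a positive vector $d=(\alpha,\beta,t)\in\mathbb R^m\times\mathbb R^n\times\mathbb R$. It replaces the data by

$$\operatorname{diag}(\alpha)A\operatorname{diag}(\beta),\qquad t\operatorname{diag}(\beta)b,\qquad t\operatorname{diag}(\alpha)c.$$

This amounts to taking $(t/\alpha_i)x_i$ as the $i$th variable, multiplying the $j$th constraint by $t\beta_j$, and multiplying the objective by $t^2$. These $N$ positive factors can be chosen freely, so every change of units has this form.

The new game matrix is $\operatorname{diag}(d)B\operatorname{diag}(d)$. Put $|z|_d=\sum_i z_i/d_i$. The optimal strategies of the new game are the vectors with coordinates $z_i/(d_i|z|_d)$, where $z\in C\setminus\{0\}$. The payoff of such a strategy against the $j$th pure strategy is

$$\varphi^d_j(z)=d_jh_j(z)/|z|_d.$$

**Definition 2.1.** A vector $z\in C\setminus\{0\}$ is *$d$-proper* if the corresponding strategy is part of a proper equilibrium of the new game. We denote by $\Pi$ the set of $z\in Z$ that are $d$-proper for some $d$, and by $U$ the set of $d$ for which some $z\in Z$ is $d$-proper.

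An optimal pair is $d$-proper exactly when, written in the units $d$, it is a proper solution in the sense of Ref. 1.

**Theorem 2.1.** In a matrix game, a strategy of player 1 is part of a proper equilibrium if and only if it lexicographically maximizes the vector of payoffs against the pure strategies of player 2, arranged in nondecreasing order. Such strategies exist.

**Proof.** See Refs. 4–5. □

If $J=\emptyset$, then $\varphi^d$ vanishes on $C\setminus\{0\}$, and every optimal pair is proper in all units. If $J\ne\emptyset$, we define

$$f_d(z)=\min_{j\in J}\varphi_j^d(z),\qquad \rho(d)=\max\{f_d(r)\mid r\in C_0\setminus\{0\}\},$$

with $\rho(d)=0$ when $C_0=\{0\}$. The function $f_d$ is constant on rays, so the maximum can be taken over a fixed compact set. Hence, $\rho$ is continuous.

**Lemma 2.1.** Let $J\ne\emptyset$, and let $d$ be a system of units.

(i) Every $d$-proper vector maximizes $f_d$ on $C\setminus\{0\}$ and is fully slack.

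(ii) If $f_d(z)>\rho(d)$ for some $z\in Z$, then $d\in U$. If $f_d(z)<\rho(d)$ for all $z\in Z$, then $d\notin U$.

(iii) If $z$ is fully slack, $u\in C^-$, and $u\le z$, then $z-u$ is fully slack and $f_d(z-u)\ge f_d(z)$. The inequality is strict if $u\ne0$.

**Proof.** By (1), the ordered payoff vector of $z\in C\setminus\{0\}$ begins with $|I|$ zeros followed by $f_d(z)$. Since $f_d(z^*)>0$, Theorem 2.1 gives (i). Under the first hypothesis of (ii), a $d$-proper vector cannot lie in $C_0$, so a multiple of it lies in $Z$. Under the second, no element of $Z$ maximizes $f_d$. Finally, (iii) follows from $h(z-u)\ge h(z)$ and $|z-u|_d=|z|_d-|u|_d$. □

## 3. Proper Solutions in Some and in All Units

By (1), the coordinates $d_i$, $i\in I$, affect only the denominator of $\varphi^d$, and the coordinates $d_j$, $j\in J$, affect only its numerators. We shall choose the latter to equalize the slacks, as is customary for weighted nucleoli. The former must then produce a balancedness condition of the kind used in Ref. 5. The only obstruction comes from the reversed game.

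**Theorem 3.1.** Let $J\ne\emptyset$, $z\in C\setminus\{0\}$, and $S=\operatorname{supp}z$. The following statements are equivalent:

(i) $z$ is $d$-proper for some $d$;

(ii) $z$ is fully slack, and no nonzero $u\in C^-$ has its support in $S$;

(iii) $z$ is fully slack, and there is $\eta>0$ with $(B\eta)_i>0$ for all $i\in S$.

**Proof.**

(i) ⇒ (ii). By Lemma 2.1(i), $z$ is fully slack and maximizes $f_d$. If $u$ existed, then $\epsilon u\le z$ for small $\epsilon>0$, and Lemma 2.1(iii) would give $f_d(z-\epsilon u)>f_d(z)$.

(ii) ⇒ (iii). Every probability vector $u$ supported in $S$ satisfies $\max_j(u^tB)_j>0$. By compactness and the minimax theorem, there is a probability vector $\eta$ with $(B\eta)_i>0$ for all $i\in S$. A small perturbation makes $\eta$ positive.

(iii) ⇒ (i). Define

$$d_i=\begin{cases}1/(B\eta)_i,& i\in S,\\ 1/(1+\max\{0,(B\eta)_i\}),& i\in I\setminus S,\\ 1/h_i(z),& i\in J,\end{cases}\tag{2}$$

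and put $\lambda_j=\eta_jh_j(z)>0$ for $j\in J$. By (1), every $z'\in C\setminus\{0\}$ satisfies

$$\sum_{j\in J}\lambda_j\varphi^d_j(z')=\frac{\eta^th(z')}{|z'|_d}=\frac{\sum_{i\in I}z_i'(B\eta)_i}{\sum_{i\in I}z_i'/d_i}\le1,\tag{3}$$

with equality for $z'=z$. Now, let $z'$ be $d$-proper. The numbers $\varphi_j^d(z)$, $j\in J$, are all equal, so

$$\varphi_j^d(z')\ge f_d(z')\ge f_d(z)=\varphi_j^d(z),\qquad j\in J.$$

By (3), equality holds for every $j\in J$. Thus, $z$ and $z'$ have the same payoff vector, and $z$ is $d$-proper. □

**Theorem 3.2.** A vector $z\in C\setminus\{0\}$ is $d$-proper for every $d$ if and only if

$$z_i\,h_j(z')\le z_i'\,h_j(z),\qquad\text{for all }z'\in C,\ i\in I,\ j\in J.\tag{4}$$

**Proof.** We may assume that $J\neq\emptyset$. Dividing (4) by $d_i$ and summing over $I$ gives $\varphi^d(z')\le\varphi^d(z)$ for all $z'\in C\setminus\{0\}$. Hence, $z$ is $d$-proper.

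Conversely, let $z$ be $d$-proper for every $d$, so that it is fully slack. Fix $j\in J$, a fully slack $z'$, and the coordinates of $d$ in $I$. Take $d_j=1$, and take the other coordinates in $J$ so large that the minima defining $f_d(z)$ and $f_d(z')$ are attained at $j$. Lemma 2.1(i) gives

$$|z|_d\,h_j(z')\le|z'|_d\,h_j(z).$$

Setting $d_i=1$ and letting $d_k\to\infty$ for $k\in I\setminus\{i\}$, we obtain (4) for $z'$. For an arbitrary $z'\in C$, apply this to $z'+\epsilon z^*$ and let $\epsilon\to0$. □

We now turn to existence.

**Theorem 3.3.** The pair (P, D) has a proper solution in every system of units if and only if $J=\emptyset$ or $C_0$ contains no fully slack vector. In the remaining case, $\rho=\rho(e)$ is positive and

$$\gamma=\max_{z\in Z}\Big[\min_{j\in J}h_j(z)-\rho\sum_{i<N}z_i\Big]$$

is finite. For $t>0$, the pair with data $(A,tb,tc)$ then has a proper solution if $t\gamma>\rho$ and has none if $t\gamma<\rho$.

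**Proof.** Let $J\ne\emptyset$. If $C_0$ contains no fully slack vector, then $\rho(d)=0<f_d(z^*)$ for all $d$, and Lemma 2.1(ii) applies.

Otherwise, $\rho>0$. The number $\gamma$ is the value of the feasible linear programming problem

$$\max\ v-\rho\sum_{i<N}z_i,\quad\text{s.t.}\quad z\in Z,\quad v\le h_j(z),\ j\in J.$$

Every recession direction $(r,v)$ has $r\in C_0$ and $v\le\min_{j\in J}h_j(r)\le\rho\sum_ir_i$. Hence, the maximum is finite and attained.

The data $(A,tb,tc)$ correspond to $d=(1,\dots,1,t)$, for which $\rho(d)=\rho$. For $z\in Z$, the difference $f_d(z)-\rho$ has the sign of

$$\min_{j\in J}h_j(z)-\rho\sum_{i<N}z_i-\rho/t.$$

Lemma 2.1(ii) gives the last assertion. In particular, there is no proper solution for small $t$. □

Conditions (i) and (iii) of Theorem 3.2 in Ref. 1 are special cases of the first assertion. To treat existence in some units, we remove from a vector of $C$ a maximal part belonging to $C^-$.

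**Lemma 3.1.** For $z\in C$, let $u(z)$ be the point of the polytope

$$Q(z)=\{u\in C^-\mid u\le z\}$$

nearest to $z$ in the Euclidean norm. Then, $u(z)$ is continuous in $z$, and no nonzero element of $C^-$ has its support in $\operatorname{supp}(z-u(z))$.

**Proof.** The polytope $Q(z)$ contains $0$, and $z$ appears only in the right-hand sides of its inequalities. By Hoffman's error bound (Ref. 17), $Q$ is Lipschitz continuous in the Hausdorff metric. The nearest point, being unique, is therefore continuous. If a nonzero $v\in C^-$ had its support in $\operatorname{supp}(z-u(z))$, then $u(z)+\epsilon v$ would lie in $Q(z)$ and be nearer to $z$ for small $\epsilon>0$. □

**Theorem 3.4.** The pair (P, D) has no proper solution in any system of units if and only if $J\ne\emptyset$ and

$$Z\subset Z^-+\mathbb R_+^N,\tag{5}$$

that is, every optimal pair is coordinatewise at least as large as some optimal pair of the reversed problems.

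**Proof.** We may assume that $J\ne\emptyset$. If (5) holds, then no element of $Z$ satisfies condition (ii) of Theorem 3.1.

Suppose that some $z\in Z$ lies outside the polyhedron $Z^-+\mathbb R^N_+$. Since this set is closed, we can move $z$ slightly toward $z^*/z_N^*$ and assume that it is fully slack. As $u(z)\le z$ and $u(z)\notin Z^-$, the last coordinate of $z-u(z)$ is positive. By Lemmas 2.1(iii) and 3.1, this vector satisfies condition (ii) of Theorem 3.1. A multiple of it belongs to $\Pi$. □

When $c=0$, we have $(X,0,1)\in Z$ for every feasible point $X$ of P, and $(X',0,1)\in Z^-$ for every feasible point $X'$ of $\mathrm P^-$. In that case, (5) says that every feasible point of P lies above a feasible point of $\mathrm P^-$.

**Example 3.1.** Consider problems with one variable $x\ge0$ and $c=0$.

For the constraint $-2x\le1$, we find $\rho=2$ and $\gamma=1$. The threshold is $t=2$, and the two examples of Ref. 1 are the cases $t=1$ and $t=3$. At $t=2$, the payoff vector is constant on $C\setminus\{0\}$, so proper solutions exist.

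For the constraints $-x\le1$ and $-2x\le1$, we find $\rho=\gamma=1$. At $t=1$, the nonzero payoffs are $1$ and $(2x+\tau)/(x+\tau)$, so properness forces $\tau=0$. Thus, either outcome can occur at the threshold.

For the constraint $-2x\le-1$, the origin is feasible for $\mathrm P^-$. No system of units gives a proper solution.

**Corollary 3.1.** Let (P, D) be a finite pair.

(i) If the constraint $0^tx\le1$ is added to P, then the resulting pair has a proper solution in every system of units.

(ii) If the data are enlarged to
$$\begin{bmatrix}A&-e\\e^t&0\end{bmatrix},\qquad (b,1),\qquad(c,-1),$$
which adds the redundant constraints $-e^tx\le1$ and $e^ty\ge-1$, then an optimal pair is proper in some units if and only if it saturates the fewest constraints.

In both cases, the optimal pairs are the original ones, with the new variables equal to zero.

**Proof.** The original optimal pairs, completed by zeros, are optimal and leave the new constraints slack. The last assertion follows by complementary slackness. In (i), the new coordinate of $h$ is $\tau$, which vanishes on $C_0$, so Theorem 3.3 applies. In (ii), for a vector $u=(x,y,\tau)\ge0$ with zero new variables, the new coordinates of $h$ are $e^tx+\tau$ and $e^ty+\tau$. Both are nonpositive only if $u=0$, so Theorem 3.1 applies. □

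Thus, if both the units and the redundant constraints are regarded as arbitrary, the saturation property found in Ref. 1 is the only restriction that properness places on an optimal pair.

## 4. Topology and Complexity of the Choice of Units

We first compare the set $U$ of units with the set $\Pi$ of solutions. We use the following standard fact.

**Lemma 4.1.** Let $M$ be a metric space, let $L$ be a convex subset of a Euclidean space, and let $\Omega$ be open in $M\times L$. If all the sections $\{l\mid(a,l)\in\Omega\}$ are convex, then the projection of $\Omega$ onto its image in $M$ is a homotopy equivalence.

**Proof.** The open sets $\{a\mid(a,l)\in\Omega\}$, $l\in L$, cover the image. Take a subordinate locally finite partition of unity $(\psi_l)$, and put $\sigma(a)=\sum_l\psi_l(a)l$. Then, $(a,l)\mapsto(a,(1-s)l+s\sigma(a))$, $0\le s\le1$, is a deformation retraction of $\Omega$ onto the graph of $\sigma$. □

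**Theorem 4.1.** For every finite pair (P, D), the sets $U$ and $\Pi$ are homotopy equivalent.

**Proof.** If $J=\emptyset$, both sets are nonempty and convex. Let $J\ne\emptyset$, and define

$$\Omega=\{(d,z)\mid d>0,\ z\in Z,\ f_d(z)>\rho(d)\}.$$

Let $U^\circ$ and $W$ be its projections on the first and second factors. Every element of $W$ is fully slack. We prove that $U\simeq U^\circ\simeq\Omega\simeq W\simeq\Pi$.

(a) By Lemma 2.1(ii), $U^\circ\subset U$. If $z\in Z$ is $d$-proper, then $f_d(z)\ge\rho(d)$ and $f_d(z)>0$. Increasing $d_N$ strictly increases $f_d(z)$ and leaves $\rho(d)$ unchanged. Therefore, $\Pi\subset W$, and multiplication of $d_N$ by $1+s$ maps $U$ into $U^\circ$ for every $s>0$. Letting $s$ range over $[0,1]$ shows that the inclusion $U^\circ\subset U$ is a homotopy equivalence.

(b) The set $\Omega$ is open in $\{d>0\}\times Z$. For fixed $d$, its section is defined by the linear inequalities $d_jh_j(z)>\rho(d)|z|_d$, $j\in J$. Lemma 4.1 gives $\Omega\simeq U^\circ$.

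(c) For $(d,z)\in\Omega$, put $\mu=\min_{j\in J}d_jh_j(z)>0$. For $0\le s\le 1$, keep $z$ and the coordinates of $d$ in $I$ fixed, and set

$$d_j(s)=\mu^{-s}\big[(1-s)d_j+s\mu/h_j(z)\big],\qquad j\in J.$$

The bracket is at most $d_j$, and the minimum over $j$ of its product with $h_j(z)$ is $\mu$. Hence,

$$f_{d(s)}(z)=\mu^{-s}f_d(z)>\mu^{-s}\rho(d)\ge\rho(d(s)).$$

This is a deformation retraction of $\Omega$ onto

$$\Omega'=\{(d,z)\in\Omega\mid d_jh_j(z)=1\text{ for all }j\in J\},$$

whose projection on $Z$ is still $W$. In the coordinates $z$ and $w_i=1/d_i$, $i\in I$, the set $\Omega'$ is an open subset of $W\times\{w>0\}$. It is defined by

$$\Big(\sum_{i\in I}w_iz_i\Big)\min_{j\in J}\frac{h_j(r)}{h_j(z)}<\sum_{i\in I}w_ir_i,\qquad\text{for all }r\in C_0\setminus\{0\}.$$

For fixed $z$, these inequalities are linear in $w$. Lemma 4.1 gives $\Omega'\simeq W$.

(d) For $z\in W$ and $0\le s\le1$, put $z^s=z-su(z)$, and choose $d$ with $(d,z)\in\Omega$. By Lemma 2.1(iii), $z^s$ is fully slack and $f_d(z^s)>\rho(d)$. Hence, $z^s_N>0$ and $z^s/z_N^s\in W$. By Lemma 3.1 and Theorem 3.1, this point depends continuously on $(z,s)$, lies in $\Pi$ when $s=1$, and equals $z$ when $z\in\Pi$. Thus, $\Pi$ is a deformation retract of $W$. □

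**Corollary 4.1.** If (P, D) has a proper solution in every system of units, in particular if both optimal sets are bounded, then $\Pi$ is contractible.

The next construction shows what can happen otherwise. Let $V$ be a nonempty finite set, and let $\mathcal E$ and $\mathcal F$ be families of nonempty subsets of $V$, with $\mathcal E$ covering $V$. Let $\mathrm P(\mathcal E,\mathcal F)$ be the problem with zero objective, nonnegative variables $p_i$ ($i\in V$), $q_F$ ($F\in\mathcal F$), and $s$, and constraints

$$\sum_{i\in E}p_i\ge|E|,\qquad E\in\mathcal E,\tag{6}$$

$$q_F\ge1,\qquad F\in\mathcal F,\tag{7}$$

$$s+q_F-p_i\ge0,\qquad i\in F\in\mathcal F,\tag{8}$$

$$s-\sum_{F\in\mathcal F}q_F\ge-1.\tag{9}$$

Multiplying these constraints by $-1$ gives the canonical form.

**Lemma 4.2.** For $\mathrm P(\mathcal E,\mathcal F)$ and its dual, $\Pi$ is homotopy equivalent to

$$T=\Big\{p\ge0\ \Big|\ \sum_{i\in E}p_i>|E|\text{ for all }E\in\mathcal E,\ \ F\not\subset\operatorname{supp}p\text{ for all }F\in\mathcal F\Big\}.$$

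**Proof.** All the constraints are slack when $p=2e$, $q=2e$, and $s$ is large. Hence, $Y=0$ is the only dual optimum, and $J$ corresponds to the constraints (6)–(9).

Let $z=(p,q,s,0,1)$ be fully slack. A nonnegative vector $u=(p',q',s',0,\tau')$ lies in $C^-$ if and only if

$$\sum_{i\in E}p_i'\le|E|\tau',\qquad q_F'\le\tau',\qquad p_i'\ge q_F'+s'\ \ (i\in F),\qquad\sum_Fq_F'\ge\tau'+s',$$

for all $E\in\mathcal E$ and $F\in\mathcal F$. If $\tau'=0$, these inequalities give $u=0$. If $\tau'>0$, then some $q_F'$ is positive, and so $F\subset\operatorname{supp}p'$.

Conversely, suppose that $F\in\mathcal F$ and $F\subset\operatorname{supp}p$. Take for $p'$ the indicator vector of $F$, put $q'_F=\tau'=1$, and set the other coordinates equal to zero. This vector lies in $C^-$, and its support lies in that of $z$, because $q_F>1$.

By Theorem 3.1, $\Pi$ therefore consists of the optimal pairs with $p\in T$ at which (7)–(9) hold strictly. For each $p\in T$, the admissible $(q,s)\ge0$ form a nonempty convex set. Lemma 4.1 gives $\Pi\simeq T$. □

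**Theorem 4.2.** For every nonempty finite simplicial complex $K$, there is a finite pair (P, D), with $c=0$ and with the entries of $A$ in $\{0,\pm1\}$, for which both $U$ and $\Pi$ are homotopy equivalent to $K$.

**Proof.** Let $V$ be the vertex set of $K$, let $\mathcal E=\{V\}$, and let $\mathcal F$ be the family of minimal nonfaces of $K$. Realize $K$ as the set of probability vectors whose support is a face. The map $p\mapsto(p/e^tp,\ e^tp)$ is a homeomorphism from $T$ onto $K\times(|V|,\infty)$. Apply Lemma 4.2 and Theorem 4.1. □

In particular, $U$ can have any finite number of connected components, so no reparametrization of the units makes it convex in general. We finish with the complexity of the choice.

**Theorem 4.3.** Consider finite pairs (P, D) with rational data.

(i) It can be decided in polynomial time whether a given rational optimal pair is proper in some units, whether it is proper in all units, and whether (P, D) has a proper solution in all units.

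(ii) Deciding whether (P, D) has a proper solution in some units is NP-complete. This remains true for $c=0$ in each of the following cases:

- (a) $A$ has entries in $\{0,\pm1\}$, and some feasible point of P saturates no constraint;
- (b) P is an uncapacitated network flow problem with right-hand sides in $\{0,\pm1\}$, in which only one constraint can be slack.

(iii) Deciding whether a given variable of P is positive at some element of $\Pi$ is NP-complete, even when both optimal sets are bounded.

**Proof.**

(i) The partition $(I,J)$ is obtained from any solution of $z\ge0$, $h(z)\ge0$, $z+h(z)\ge e$. By homogeneity, the existence of $\eta$ in Theorem 3.1(iii) and the existence of a fully slack vector in $C_0$ are linear feasibility problems. Condition (4) can be checked by $|I||J|$ linear programming problems.

(ii) We first prove membership in NP, both here and in (iii). If $J=\emptyset$, then $\Pi=Z$, and the questions reduce to linear programming. Otherwise, a certificate is a set $S$ containing $N$ and, in (iii), the index of the given variable. We check by linear programming that some $z\in C$ satisfies $z_i\ge1$ on $S$, $z_i=0$ outside $S$, and $h_j(z)\ge1$ on $J$. We also check that some $\eta\ge e$ satisfies $(B\eta)_i\ge1$ on $S$. By Theorem 3.1, such an $S$ exists exactly when the answer is affirmative.

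For (a), we use the NP-complete set splitting problem (Ref. 18): given a family $\mathcal H$ of nonempty sets with union $V$, decide whether some subset of $V$ meets every member of $\mathcal H$ and contains none. For $\mathrm P(\mathcal H,\mathcal H)$, such a subset exists if and only if $T\ne\emptyset$. By Lemma 4.2, this is equivalent to $\Pi\ne\emptyset$.

For (b), we use the following NP-complete problem (Ref. 19): given a directed graph and distinct nodes $s_1,t_1,s_2,t_2$, decide whether there are node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. We add the arcs $s_1t_2$ and $s_2t_1$. This does not affect the answer, since such paths cannot use them.

For an arc flow $x\ge0$, let $\nu_v(x)$ be the inflow minus the outflow at $v$. Let P have zero objective and the constraints

$$\nu_{s_1}(x)=-1,\qquad\nu_{t_2}(x)=1,\qquad\nu_{t_1}(x)\ge0,$$

$$\nu_v(x)=0,\qquad v\notin\{s_1,t_1,s_2,t_2\},$$

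each equation being written as two inequalities. One unit of flow on each added arc is feasible and has $\nu_{t_1}=1$. Thus, the pair is finite and $J\ne\emptyset$. Problem $\mathrm P^-$ has the same equations, together with $\nu_{t_1}(x)\le0$.

Suppose that the two paths exist, and let $X$ carry one unit along each. Then, $X$ is feasible for P. Any $X'$ with $0\le X'\le X$ that satisfies the equations carries one unit along the whole first path. Hence, $\nu_{t_1}(X')=1$, and (5) fails.

Suppose that the paths do not exist, and let $X$ be feasible for P. Decompose $X$ into directed cycles and directed paths from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. If the $s_1$–$t_1$ paths have total weight $\kappa$, then the $s_1$–$t_2$ paths have total weight $1-\kappa$, and the $s_2$–$t_2$ paths have total weight $\kappa$. Splitting weights if necessary, match the $s_1$–$t_1$ paths with $s_2$–$t_2$ paths of equal weight.

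The two paths of each matched pair share a node. Following the first up to that node and the second afterward gives a walk from $s_1$ to $t_2$. These walks and the $s_1$–$t_2$ paths, with their weights, form a unit flow $X'\le X$ from $s_1$ to $t_2$. This flow is feasible for $\mathrm P^-$, so (5) holds. Theorem 3.4 completes the reduction.

(iii) Let P be an instance from (ii)(a), and consider

$$(\hat{\mathrm P})\quad\max\ e^tx+\sigma,\quad\text{s.t.}\quad x^tA-\sigma b^t\le0,\quad e^tx+\sigma\le1,\quad x\ge0,\ \sigma\ge0.$$

Its feasible set is bounded. Normalizing a strictly feasible point of P gives an optimal solution of value 1 at which the first $n$ constraints are slack. Hence, the only dual optimum is $(y,y_0)=(0,1)$, and these $n$ constraints are the only ones that can be slack at an optimal pair.

A nonnegative vector $(x',\sigma',0,y_0',\tau')$ belongs to the reversed cone of the new pair if and only if

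$$y_0'\le\tau'\le e^tx'+\sigma'\le y_0',\qquad\sigma'b\le A^tx'.$$

Equivalently, $y_0'=\tau'=e^tx'+\sigma'$, and $(x',0,\sigma')$ belongs to the cone $C^-$ of the original pair. The coordinates $y_0$ and $\tau$ are positive at every optimal pair. By Theorem 3.1, an optimal solution $(x,\sigma)$ with $\sigma>0$ is therefore part of a proper solution in some units if and only if $(x/\sigma,0,1)$ lies in the set $\Pi$ of the original pair. Thus, the question for the variable $\sigma$ is NP-hard. □

## 5. Appendix A: Procedure for Finding Units

The proof of Theorem 3.1 gives the following procedure, which solves at most two systems of linear inequalities.

**Input.** A finite pair (P, D) and an optimal pair $z=(X,Y,1)$.

Step 1. Find $z^*\ge0$ with $h(z^*)\ge0$ and $z^*+h(z^*)\ge e$. Put $I=\operatorname{supp}z^*$, and let $J$ be its complement.

Step 2. If $J=\emptyset$, stop: $z$ is proper in all units. If $h_j(z)=0$ for some $j\in J$, stop: $z$ is proper in no units.

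Step 3. Find $\eta\ge e$ with $(B\eta)_i\ge1$ for all $i\in\operatorname{supp}z$. If there is none, stop: $z$ is proper in no units.

Step 4. Return the vector $d$ given by (2). The pair $z$ is $d$-proper.

## 6. Appendix B: Example

We take the problem solved in Appendix B of Ref. 1, whose data are

$$A=\begin{bmatrix}2&1&-1&2\\2&1&0&-2\\0&1&0&0\end{bmatrix},\qquad b=(10,5,-1,2),\qquad c=(1,1,0).$$

Its optimal pairs are given by

$$X=(a,\,5-a,\,0),\qquad Y=((1-g)/2,\,g,\,0,\,0),\qquad1\le a\le3,\quad0\le g\le1.$$

At these pairs,

$$h(z)=(0,\,0,\,g,\,0,\,0,\,a-1,\,12-4a,\,0),$$

so $J=\{3,6,7\}$ and $I=\{1,2,4,5,8\}$. In the original units, the proper solution has $a=13/5$ and $g=1$.

For $\eta=(3,3,1,1,2,8,2,1)$, the coordinates of $B\eta$ in $I$ are $1,1,2,2,10$. They are all positive. By Theorem 3.1, $\Pi$ consists of all the pairs with

$$1<a<3,\qquad0<g\le1.$$

For instance, for $a=2$ and $g=1/2$, formula (2) gives

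$$d=(1,\ 1,\ 2,\ 1/2,\ 1/2,\ 1,\ 1/4,\ 1/10).$$

In these units, the payoffs indexed by $J$ are

$$(2g,\ a-1,\ 3-a)/(16+g).$$

Their minimum is at most $2/33$, with equality only for $a=2$ and $g=1/2$. Translated back into the original units, the unique proper solution is now

$$X=(2,3,0),\qquad Y=(1/4,1/2,0,0).$$

## References

1. FIESTRAS-JANEIRO, M. G., GARCÍA-JURADO, I., and PUERTO, J., *The Concept of Proper Solution in Linear Programming*, Journal of Optimization Theory and Applications, Vol. 106, pp. 511–525, 2000.
2. MYERSON, R. B., *Refinements of the Nash Equilibrium Concept*, International Journal of Game Theory, Vol. 7, pp. 73–80, 1978.
3. DANTZIG, G. B., *A Proof of the Equivalence of the Programming Problem and the Game Problem*, Activity Analysis of Production and Allocation, Edited by T. C. Koopmans, Wiley, New York, NY, pp. 330–335, 1951.
4. VAN DAMME, E., *Stability and Perfection of Nash Equilibria*, Springer Verlag, Berlin, Germany, 1991.
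5. POTTERS, J., and TIJS, S., *The Nucleolus of a Matrix Game and Other Nucleoli*, Mathematics of Operations Research, Vol. 17, pp. 164–174, 1992.
6. MILTERSEN, P. B., and SØRENSEN, T. B., *Computing Proper Equilibria of Zero-Sum Games*, Computers and Games, Lecture Notes in Computer Science, Vol. 4630, pp. 200–211, 2007.
7. ADLER, I., *The Equivalence of Linear Programs and Zero-Sum Games*, International Journal of Game Theory, Vol. 42, pp. 165–177, 2013.
8. VON STENGEL, B., *Zero-Sum Games and Linear Programming Duality*, Mathematics of Operations Research, Vol. 49, pp. 1091–1108, 2024.
9. ADLER, I., and VON STENGEL, B., *Simplified Equivalence of Linear Programming and Zero-Sum Games*, arXiv:2612.00930, 2026.
10. DERKS, J., and HALLER, H., *Weighted Nucleoli*, International Journal of Game Theory, Vol. 28, pp. 173–187, 1999.
11. MONDERER, D., SAMET, D., and SHAPLEY, L. S., *Weighted Values and the Core*, International Journal of Game Theory, Vol. 21, pp. 27–39, 1992.
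12. DADUSH, D., HUIBERTS, S., NATURA, B., and VÉGH, L. A., *A Scaling-Invariant Algorithm for Linear Programming Whose Running Time Depends Only on the Constraint Matrix*, Mathematical Programming, Vol. 204, pp. 135–206, 2024.
13. E.-NAGY, M., and VÉGH, L. A., *Handicap Reduction for Linear Complementarity Problems*, arXiv:2605.10701, 2026.
14. KHACHIYAN, L., *Diagonal Matrix Scaling Is NP-Hard*, Linear Algebra and Its Applications, Vol. 234, pp. 173–179, 1996.
15. FUKUDA, K., LIEBLING, T. M., and MARGOT, F., *Analysis of Backtrack Algorithms for Listing All Vertices and All Faces of a Convex Polyhedron*, Computational Geometry, Vol. 8, pp. 1–12, 1997.
16. TUCKER, A. W., *Dual Systems of Homogeneous Linear Relations*, Linear Inequalities and Related Systems, Edited by H. W. Kuhn and A. W. Tucker, Princeton University Press, Princeton, NJ, pp. 3–18, 1956.
17. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
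18. GAREY, M. R., and JOHNSON, D. S., *Computers and Intractability*, Freeman, San Francisco, CA, 1979.
19. FORTUNE, S., HOPCROFT, J., and WYLLIE, J., *The Directed Subgraph Homeomorphism Problem*, Theoretical Computer Science, Vol. 10, pp. 111–121, 1980.
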